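\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ein}{e_{\mathrm{in}}}
\newcommand{\eout}{e_{\mathrm{out}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rate}{\mathcal{E}}
\newcommand{\eps}{\epsilon}

\title{How Well Can Outliers Be Provably Separated\\ from Unlabeled Wild Data?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unlabeled data gathered at deployment mix in-distribution (ID) samples with an unknown fraction $\pi$ of out-of-distribution (OOD) samples. Du et al.\ (2024) bounded the errors of a filter that separates the two along the top singular vector of a gradient matrix. Their bounds grow with the number of parameters, and the main term omits a normalization. We show that the bound fails as stated, and that restoring the normalization leaves a term of at least $1-2\pi$. We then introduce CAL (\textbf{C}ontrast \textbf{A}nd \textbf{L}earn), a polynomial-time filter that needs neither $\pi$ nor a discrepancy assumption. CAL keeps its ID error below a prescribed level $\alpha$. Its OOD error approaches that of the best nonnegative quadratic gradient score with ID mean at most $\alpha$. The rate is dimension-free and minimax optimal up to a logarithmic factor, and the limiting error is the smallest that the ID mean and covariance can guarantee. The OOD classifier trained with this filter also avoids a bias of order $1/\pi$ in the earlier analysis.
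\end{abstract}

\section{Introduction}

A deployed classifier meets inputs from classes it has never seen, and it should recognize them as out-of-distribution (OOD). Labeled examples of such inputs are rarely available, while unlabeled inputs from the deployment environment are plentiful. \citet{katz} modeled these \emph{wild} data as a mixture $\mathbb P_{\rm wild}=(1-\pi)\mathbb P_{\rm in}+\pi\mathbb P_{\rm out}$ of in-distribution (ID) and OOD data. \citet{du} then proposed SAL, which flags wild samples whose loss gradients have a large projection on the top singular vector, and trains a detector on the flagged samples. Their main theorem bounds the two error rates of this filter.

The hard case is that of rare outliers. When $\pi$ is small, the top singular vector may describe the inliers alone. The available guarantees also weaken: the main term in the proof of \citet{du} tends to one (Section~\ref{sec:sep}), and the later bound of \citet{medix} exceeds one for $\pi<1/3$. This leads to our question:

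\begin{tcolorbox}[colback=gray!5,colframe=gray!75!black]
\centering\emph{How accurately can an efficient filter separate wild outliers,\\ and how much data does it need?}
\end{tcolorbox}

\paragraph{Algorithmic contribution.}
We propose CAL (\textbf{C}ontrast \textbf{A}nd \textbf{L}earn), which keeps the two stages of SAL and changes both. \textbf{(1)} The filter learns a positive semidefinite score matrix by multiplicative updates. Wild samples raise the score, and ID samples cancel the effect of the inliers among them. \textbf{(2)} The classifier is trained on the flagged samples, with a correction for the inliers flagged by mistake.

\paragraph{Theoretical significance.}
Theorem~\ref{thm:main} is an oracle inequality for arbitrary $\mathbb P_{\rm in}$, $\mathbb P_{\rm out}$ and $\pi$. At ID error $\alpha$, the excess OOD error is
\[
\widetilde O\Big(\sqrt{\frac{\alpha B}{\pi^2n}}+\sqrt{\frac{(\alpha+\pi)B}{\pi^2m}}\Big)
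\qquad\text{in place of}\qquad
O\Big(\sqrt{\frac{d}{\pi^2n}}+\sqrt{\frac{d}{\pi^2(1-\pi)m}}\Big).
\]
Here $n$ and $m$ are the ID and wild sample sizes, $d$ is the number of parameters, and $B$ is of the order of the squared gradient bound divided by the filtering threshold. Under the hypotheses of \citet{du}, we obtain an essentially sharp main term (Corollary~\ref{cor:disc}). Polynomial features remove the remaining loss from Markov's inequality (Corollary~\ref{cor:poly}). Theorem~\ref{thm:lower} gives matching lower bounds, and Theorem~\ref{thm:learn} carries the improvement over to the OOD classifier. Our results are theoretical; we have not optimized constants or running time.

\section{Problem Setup}

\paragraph{ID data and wild data.}
We abbreviate $P=\mathbb P_{\rm in}$, $Q=\mathbb P_{\rm out}$ and $W=(1-\pi)P+\pi Q$, where $\pi\in(0,1]$ is unknown. We write $Pg$ for $\E_{x\sim P}\,g(x)$. The learner receives independent i.i.d.\ samples of size $n$ from $P$ and size $m$ from $W$. For convenience, $n$ and $m$ are positive multiples of $4$.

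\paragraph{Model and gradients.}
We fix a predictor $h_w$, $w\in\mathbb R^d$, trained on a separate part of the labeled ID data. Its ID risk under the loss $\ell$ is $R(w)$, and the optimal ID risk is $R^*_{\rm in}$. Let
\[
z(x)=\nabla_w\ell(h_w(x),\widehat y_x),\qquad \psi(x)=\tfrac1{\sqrt2}\big(1,\;z(x)/G\big),
\]
where $\widehat y_x$ is the predicted label and $G$ is a known bound on $\|z(x)\|$. Such a bound is our only standing assumption, and it follows from Assumption~1 of \citet{du}. The filter and Theorem~\ref{thm:main} use only $\|\psi\|\le1$, so they apply to any feature map with this property.

\paragraph{Filters and scores.}
A \emph{filter} is a measurable function $f:\mathcal X\to[0,1]$ that flags $x$ as OOD with probability $f(x)$. Its errors are
\[
\ein(f)=Pf,\qquad \eout(f)=Q(1-f).
\]
Thresholding $f$ at $1/2$ removes the randomization and at most doubles each error. A matrix $A\succeq0$ defines the score $\tau_A=\psi^\top A\psi$ and the filter $f_A=\min\{1,\tau_A\}$.

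SAL flags $x$ when the projection score $s_{v,z_0}(x)=\langle z(x)-z_0,v\rangle^2$ exceeds a threshold $T$. It takes $z_0$ to be the average ID gradient, and $v$ to be the top singular vector of the wild gradients centered at $z_0$. For any unit vector $v$ and any $\|z_0\|\le G$,
\begin{equation}\label{eq:embed}
s_{v,z_0}/T=\tau_{aa^\top},\qquad a=\sqrt{2/T}\,\big(-\langle z_0,v\rangle,\;Gv\big),\qquad \|a\|^2\le 4G^2/T .
\end{equation}

\paragraph{Learning goal.}
Given $\alpha$, we want a filter with $\ein\le\alpha$ whose OOD error is close to
\begin{equation}\label{eq:opt}
\OPT(\alpha,B)=\inf\big\{Q(1-\tau_A)_+:\ A\succeq0,\ P\tau_A\le\alpha,\ \tr A\le B\big\}.
\end{equation}
We set $\OPT=1$ when its first argument is negative.

\section{Proposed Methodology}

\subsection{Separating Outliers by Contrasting the Two Samples}\label{sec:alg}

Since $\tau_A\ge0$, the loss $(1-\tau_A)_+$ lies \emph{below} the indicator $\mathbf 1\{\tau_A\le1\}$. It is convex in $A$, and it equals the probability that $f_A$ misses the point. Convexification therefore costs nothing on the outliers. The difficulty is that we cannot sample from $Q$, and subtracting an ID average from a wild average destroys convexity. CAL subtracts stochastic gradients instead, so convexity is needed only in expectation.

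The inputs are $\alpha,\delta\in(0,1)$. Set
\[
L_0=\log\frac{n+m}{\delta},\qquad \eps_0=\sqrt{\frac{12L_0}{\alpha n}},\qquad N=\frac{n+m}4 .
\]

\paragraph{Forming a stream.}
Split each sample into a training half and a validation half. For $t=1,\dots,N$, let $x_t$ be the next unused wild training point with probability $m/(n+m)$, and the next unused ID training point otherwise. If a training half runs out, or if $\eps_0>1/8$, return $\widehat f=0$.

\paragraph{Learning candidate filters.}
A run has three parameters: a step size $\eta$, a guess $q$ for $\pi$, and a price $\lambda$ for ID errors. Start from $H_1=0$. In round $t$, set $A_t=e^{H_t}/N$ and $u_t=\mathbf 1\{\tau_{A_t}<1\}$, and update
\begin{equation}\label{eq:update}
H_{t+1}=H_t+\log(1+c_t)\,\psi(x_t)\psi(x_t)^\top,\qquad
c_t=\begin{cases}\frac\eta m\,u_t(x_t),&x_t\text{ wild},\\[3pt]
-\frac\eta n\big((1-q)u_t(x_t)+\lambda\big),&x_t\text{ ID}.\end{cases}
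\end{equation}
The run outputs $\bar f=\frac1N\sum_{t=1}^Nf_{A_t}$.

We make one run, on the same stream, for each point of a grid. In this grid $\eta\in\{1,2,4,\dots\}$, the numbers $q\in[0,1]$ and $\lambda\ge0$ are multiples of $1/(n+m)$, and
\[
\eta\le m/2,\qquad \eta(1+\lambda)\le n/2 .
\]
These conditions give $|c_t|\le1/2$. The \emph{candidates} are the outputs of all runs together with the constants $0$ and $1$. There are at most $(n+m)^4$ of them.

\paragraph{Selecting the filter.}
Let $\mathcal C$ be the convex hull of the candidates, and let $\widehat P,\widehat W$ be the empirical laws of the validation halves. CAL solves the linear program
\begin{equation}\label{eq:lp}
\widehat f\in\arg\max\big\{\widehat Wf:\ f\in\mathcal C,\ \widehat Pf\le(1-2\eps_0)\alpha\big\}.
\end{equation}
The procedure uses polynomially many arithmetic operations and eigendecompositions. Since $e^{H_t}$ is the identity on the orthogonal complement of the stream's features, it needs only inner products between features.

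\paragraph{An illustrative example.}
Let $k\ge4$, $\pi\le1/5$ and $G=1$, and let $e_0,\dots,e_k$ be orthonormal. Under $P$, the predicted labels are correct, and the gradient equals each of $\pm e_0$ with probability $1/4$ and each of $\pm e_1,\dots,\pm e_k$ with probability $1/(4k)$. Under $Q$, it equals $e_J$ for an unknown $J\ge1$.
\begin{itemize}
\item A filter built without wild data does not depend on $J$. If $\ein\le\alpha$, then $\frac1k\sum_Jf(e_J)\le4\alpha$, so $\eout\ge1-4\alpha$ on average over $J$.
\item The wild second-moment matrix is diagonal, with entry at least $0.4$ at $e_0$ and at most $0.325$ elsewhere. The direction of SAL thus converges to $\pm e_0$. For every fixed $T>0$, SAL eventually misses all outliers.
\item The score $\langle z,e_J\rangle^2$ shows that $\OPT(1/(2k),2)=0$. By Theorem~\ref{thm:main}, CAL has $\eout\to0$ for any $\alpha\ge1/k$, at a rate that does not depend on $k$.
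\end{itemize}

\subsection{Training the OOD Classifier with a Correction for Inliers}\label{sec:train}

Let $g_\theta$, $\theta\in\Theta$, be the OOD classifier. Let $\ell^+_\theta(x)$ and $\ell^-_\theta(x)$ be its binary losses for the labels ID and OOD. The target risk is $\mathcal R(\theta)=P\ell^+_\theta+Q\ell^-_\theta$.

When $\pi\ll\alpha$, most flagged points can be inliers, so we subtract their contribution. Given a filter $f$ and the empirical laws $\widetilde P,\widetilde W$ of fresh samples of sizes $n,m$, CAL returns a minimizer $\widehat\theta$ of
\begin{equation}\label{eq:J}
\widetilde J(\theta)=(\widetilde Wf-\widetilde Pf)\,\widetilde P[\ell^+_\theta+f\ell^-_\theta]+(1-\widetilde Pf)\,(\widetilde W-\widetilde P)[f\ell^-_\theta].
\end{equation}

\section{Theoretical Analysis}

We bound the filtering errors, show that the bound is optimal, and then turn to the classifier. Proofs are in Appendix~\ref{app:proofs}, with supporting lemmas in Appendix~\ref{app:lemmas}. Throughout, $C=160$ and
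\[
\rate(\Lambda)=\frac1\pi\left(\sqrt{\frac{\alpha\Lambda}{n}}+\sqrt{\frac{(\alpha+\pi)\Lambda}{m}}\right).
\]

\subsection{Analysis on Separability}\label{sec:sep}

\begin{tcolorbox}[colback=gray!5,colframe=gray!75!black]
\begin{theorem}\label{thm:main}
Let $P,Q$ be arbitrary, $\pi\in(0,1]$ and $\alpha,\delta\in(0,1)$. With probability at least $1-\delta$, the filter of CAL satisfies $\ein(\widehat f)\le\alpha$ and, for all $B\ge1$ with $\Lambda=BL_0$,
\begin{align}
\eout(\widehat f)&\le\OPT\Big(\alpha-C\sqrt{\alpha\Lambda/n},\,B\Big)+C\,\rate(\Lambda)\label{eq:main}\\
&\le\OPT(\alpha,B)+C\Big(1+\frac\alpha\pi\Big)\left(\sqrt{\frac{\Lambda}{\alpha n}}+\sqrt{\frac{\Lambda}{(\alpha+\pi)m}}\right).\label{eq:main2}
\end{align}
\end{theorem}
\end{tcolorbox}

\paragraph{Practical implications of Theorem~\ref{thm:main}.}
Let $0<T\le4G^2$ and $B=4G^2/T$. By \eqref{eq:embed}, every projection score with $Ps_{v,z_0}/T\le\alpha-C\sqrt{\alpha\Lambda/n}$ satisfies
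\[
\eout(\widehat f)\le Q(s_{v,z_0}\le T)+C\,\rate(\Lambda).
\]
The ratio $Ps_{v,z_0}/T$ is the Markov bound through which \citet{du} control the ID error. At that ID level, CAL therefore matches the \emph{actual} OOD error of the best direction in hindsight, up to sampling terms. It also competes with scores of any rank. When $\alpha\le\pi$, the wild sample size for excess error $\eps$ is $\widetilde O(B/(\pi\eps^2))$, compared with order $d/(\pi^2\eps^2)$ in the earlier bound.

\paragraph{Errors on the wild sample itself.}
\citet{du} measure the fractions $\mathrm{ERR}_{\rm in}$ and $\mathrm{ERR}_{\rm out}$ of mistakes among the $m_{\rm in}$ inliers and $m_{\rm out}$ outliers of the wild sample. To control these, split $2m$ wild points into two parts, and flag each part with the filter learned from the other. Given that filter and the ID/OOD memberships in the part, the mistakes are independent with probabilities $\ein$ and $\eout$. Bernstein's inequality then gives, with probability $1-O(\delta)$,
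\[
\mathrm{ERR}_{\rm in}\le\alpha+O\Big(\sqrt{\tfrac{\alpha\log(1/\delta)}{m_{\rm in}}}+\tfrac{\log(1/\delta)}{m_{\rm in}}\Big),\qquad
\mathrm{ERR}_{\rm out}\le\text{right side of \eqref{eq:main}}+O\Big(\sqrt{\tfrac{\log(1/\delta)}{m_{\rm out}}}\Big).
\]

\paragraph{Comparison under the discrepancy assumption.}
Theorem~1 of \citet{du} assumes a $\beta_1$-smooth loss and $(\gamma,\zeta)$-discrepancy. The latter means that $\gamma>R^*_{\rm in}$ and that $\|Wz-Pz\|>\zeta$ whenever $R(w)\le\gamma$. For $\eta'\in(0,1)$ with $(1-\eta')^2\zeta^2>8\beta_1R^*_{\rm in}$, the theorem asserts that, up to terms vanishing as $n,m\to\infty$,
\[
\mathrm{ERR}_{\rm in}\le\frac{8\beta_1R^*_{\rm in}}T,\qquad
\mathrm{ERR}_{\rm out}\le\delta_{\rm SAL}(T)=\frac{\max\{0,1-\Delta/\pi\}}{1-T/M'} .
\]
Here $\Delta=0.98\eta'^2\zeta^2-8\beta_1R^*_{\rm in}$, and $M'=2G^2$ for their gradient bound $G$. Multiplying the loss by a constant, and $T$ by its square, changes $\Delta/\pi$ but not the filter. This gives a counterexample.

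\begin{proposition}\label{prop:counter}
For all $\pi,p\in(0,1)$, there is an instance that meets the hypotheses of \citet[Theorem~1]{du} with $R^*_{\rm in}=0$ and $\delta_{\rm SAL}(T)=0$, on which every filter has $\eout\ge(1-p)(1-\ein)$. On this instance, SAL almost surely has $\liminf_{n,m\to\infty}(\mathrm{ERR}_{\rm in}+\mathrm{ERR}_{\rm out})\ge1-p$.
\end{proposition}

The cause is Step~4 of their proof, where a lower bound on the mean score is used for the mean of the score divided by $M'$. Restoring this factor replaces $\Delta/\pi$ by $\Delta/(\pi M')$. Since $\Delta\le\zeta^2\le4\pi^2G^2$, the main term is then at least $1-2\pi$. Theorem~\ref{thm:main} yields a main term that can vanish for every $\pi$.

\begin{corollary}\label{cor:disc}
Suppose $\|Wz-Pz\|\ge\zeta>0$. Let $v$ be the unit vector along $Wz-Pz$, and set $\sigma^2=P\langle z-Pz,v\rangle^2$ and $\bar G=\sup_x\|z(x)-Pz\|$. Let $0<T\le\bar G^2$ and $\Lambda=4G^2L_0/T$. If $\alpha\ge2\sigma^2/T+C^2\Lambda/n$, then with probability at least $1-\delta$,
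\[
\ein(\widehat f)\le\alpha,\qquad
\eout(\widehat f)\le\frac{1-\zeta/(\pi\bar G)}{1-T/(2\bar G^2)}+C\,\rate(\Lambda).
\]
\end{corollary}

\paragraph{Practical implications of Corollary~\ref{cor:disc}.}
For the largest valid $\zeta$, we have $\zeta/\pi=\|Qz-Pz\|$, so the main term does not depend on $\pi$. On the instance of Proposition~\ref{prop:counter}, its numerator equals $1-p$. No filter can therefore improve on the numerator by more than a factor $1-\alpha$.

For the ID error, Assumption~2 and Proposition~2 of \citet{du} give $\|z(x)\|^2\le2\beta_1\ell(h_w(x),y)$ for all labels $y$. Hence $\sigma^2\le P\|z\|^2\le2\beta_1R(w)$, and $\alpha=4\beta_1R(w)/T+C^2\Lambda/n$ is a valid choice. The corollary needs only the variance in one direction, which is $d$ times smaller than $P\|z\|^2$ for centered isotropic gradients. The dimension enters only if one wishes to compare the trained risk $R(w)$ with $R^*_{\rm in}$.

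\paragraph{Removing the Markov bound.}
Because Theorem~\ref{thm:main} is dimension-free, we may enlarge the features. The mean of a score can then be replaced by its tail probability.

\begin{corollary}\label{cor:poly}
Let $0<T\le4G^2$ and $\nu,\eps\in(0,1)$. Set $k=\lceil32G^2\log(1/\eps)/(\nu^2T)\rceil$ and $\Lambda=(k+1)9^kL_0$. Run CAL with the features $\psi_k=(k+1)^{-1/2}(1,\psi^{\otimes2},\dots,\psi^{\otimes2k})$. With probability at least $1-\delta$, we have $\ein(\widehat f)\le\alpha$ and
\[
\eout(\widehat f)\le Q(s_{v,z_0}\le T)+2\eps+C\,\rate(\Lambda)
\]
for all unit $v$ and $\|z_0\|\le G$ such that $P\big(s_{v,z_0}>(1-\nu)T\big)\le\alpha-\eps-C\sqrt{\alpha\Lambda/n}$.
\end{corollary}

For fixed $\nu$ and $G^2/T$, the quantity $\Lambda/L_0$ is polynomial in $1/\eps$. CAL then matches both actual errors of every projection rule in polynomial time, up to the gap between the two thresholds. The ID risk does not appear at all.

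\subsection{Analysis on Optimality}

\begin{tcolorbox}[colback=gray!5,colframe=gray!75!black]
\begin{theorem}\label{thm:lower}
1) There is a universal $c_0>0$ with the following property. For all $B\ge2$, $\alpha\in(0,1/4]$, $\pi\in(0,1]$ and $n,m$, there is a gradient map such that every learner, even one that knows $\pi$, fails on some pair $(P,Q)$ in this sense: with probability at least $2/7$, its filter has $\ein>\alpha$ or
\[
\eout\ge\OPT(\alpha,B)+c_0\min\left\{1,\Big(1+\frac\alpha\pi\Big)\left(\sqrt{\frac B{\alpha n}}+\sqrt{\frac B{(\alpha+\pi)m}}\right)\right\}.
\]
2) Identify $P$ and $Q$ with the laws of $z$, and suppose $P$ has nonsingular covariance. Let $P'$ range over all laws on $\mathbb R^d$ with the mean and covariance of $P$. Then, for every $\alpha\in(0,1)$,
\[
\sup_{P'}\ \inf\big\{Q(1-f):\ f:\mathbb R^d\to[0,1],\ P'f\le\alpha\big\}=\OPT(\alpha,\infty).
\]
\end{theorem}
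\end{tcolorbox}

\paragraph{Practical implications of Theorem~\ref{thm:lower}.}
Part 1 matches \eqref{eq:main2} jointly in $n,m,\pi,\alpha$ and $B$, up to a factor $O(\sqrt{L_0})$. It applies to learners with unlimited running time. Part 2 concerns the main term and holds for each $Q$ separately. A guarantee that uses only the mean and covariance of the ID gradients cannot go below $\OPT(\alpha,\infty)$, even if both distributions are known. CAL reaches this value as $n,m\to\infty$ with $L_0=o(\min\{n,m\})$.

\subsection{Analysis on Learnability}

Assume that $\Theta$ is a compact subset of a ball of radius $r$ in $\mathbb R^{d'}$, and that the losses $\ell^\pm_\theta(x)$ lie in $[0,L]$ and are $L_1$-Lipschitz in $\theta$. Such constants are supplied by Assumption~1 and Proposition~1 of \citet{du}.

\begin{tcolorbox}[colback=gray!5,colframe=gray!75!black]
\begin{theorem}\label{thm:learn}
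Let $\Lambda'=d'\log(3+2rL_1(n+m)/L)+\log(1/\delta)$. Fix a filter $f$ with $\ein(f)\le\alpha\le1/4$, and suppose $\alpha n\ge\Lambda'$. With probability at least $1-\delta$, the minimizer of \eqref{eq:J} satisfies
\[
\mathcal R(\widehat\theta)\le\min_{\theta\in\Theta}\mathcal R(\theta)+3L\,\eout(f)+O\Big(L\sqrt{\Lambda'/n}+L\,\rate(\Lambda')\Big),
\]
with a universal implied constant.
\end{theorem}
\end{tcolorbox}

\paragraph{Insights.}
Taking $f=\widehat f$ and applying Theorem~\ref{thm:main} gives an end-to-end bound with probability at least $1-2\delta$. Theorem~3 of \citet{du} has an additional bias of order $(1-\pi)L\beta_1R^*_{\rm in}/(\pi T)$, caused by flagged inliers. The objective \eqref{eq:J} removes it. The dependence of the wild-sample term on $\pi$ also improves, from at least $\pi^{-2}$ to $\sqrt{\alpha+\pi}/\pi$.

\section{Related Work}

\paragraph{OOD detection with wild data} was formulated by \citet{katz}. The gradient representation and the two-stage design are due to \citet{du}. \citet{medix} filter by coordinate-wise medians and analyze an idealized version of their algorithm. Their two error bounds contain the terms $\pi/(1-\pi)$ and $(1-\pi)/(2\pi)$. These have product $1/2$, so the bounds cannot both be small.

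\paragraph{Semi-supervised novelty detection} uses the same sampling model. \citet{bls} showed that maximizing the flagged wild mass at a fixed ID level maximizes the flagged OOD mass, and our selection step \eqref{eq:lp} uses their reduction. For a class of VC dimension $V$, they obtain excess error $\widetilde O(\pi^{-1}\sqrt{V/\min\{n,m\}})$ through constrained $0/1$ risk minimization. Their benchmark constrains the actual ID error, which we match only with the threshold gap of Corollary~\ref{cor:poly}. In return, our algorithm is efficient, and its rate is dimension-free and sharp in $\alpha$ and $\pi$. \citet{rt} study convex Neyman--Pearson classification when both classes are labeled. Subtracting a clean sample from an unlabeled one, as in \eqref{eq:update} and \eqref{eq:J}, is standard in positive-unlabeled learning \citep{dns}.

\paragraph{Robust statistics} provides spectral filters for gradients \citep{sever} and matrix-exponential outlier scores \citep{que}. The closest efficient guarantee that we know is Theorem~3.1 of \citet{gssv}, which filters against a reference distribution satisfying a tail condition. In our notation, for $\rho,\eps\in(0,1)$, it yields
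\[
\ein\le\rho\pi+\eps,\qquad \eout\le Q(\tau_A\le1)+\frac{200\,P\tau_A}{\rho\pi},
\]
with a sample size polynomial in $d$. The last term does not vanish with more data, and the bound is informative only if $P\tau_A<\pi/200$. Theorem~\ref{thm:main} has no such term, although it does not cover the adversarial outliers that they allow. \citet{kstv} and \citet{chow} extend this type of filtering for supervised learning.

\paragraph{Online learning and moment methods} supply our tools. The update \eqref{eq:update} combines matrix exponentiated gradient \citep{trw} with the $\log(1+c)$ step of \citet{cms}; \citet{sl} give related second-order matrix bounds. \citet{ohk} pair a hinge loss on one class with a moment condition on the other, building on \citet{mpm}. Part 2 of Theorem~\ref{thm:lower} applies the classical duality for Chebyshev-type inequalities \citep{isii}. Corollary~\ref{cor:poly} uses the polynomial-kernel idea of \citet{sss}.

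\section{Conclusion}

We gave an efficient filter for wild data that controls the ID error and competes with every nonnegative quadratic gradient score meeting the same budget in mean. Its excess error is dimension-free and optimal up to a factor $O(\sqrt{L_0})$. The result corrects and strengthens the separability guarantee of \citet{du}, using a different filter, and it removes the $1/\pi$ bias from their learnability guarantee. Closing the logarithmic gap and replacing the parameter grid by a single adaptive run remain open.

\appendix

\section{Proofs of Main Theorems}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Extend both training halves to infinite i.i.d.\ sequences, and define the stream and the candidates from these. The rounds of the stream are then i.i.d.\ and independent of the validation halves. This stream agrees with the algorithm's unless a training half runs out. The expected numbers of ID and wild points used are $n/4$ and $m/4$. By the Chernoff bound, a half runs out with probability at most $e^{-n/12}+e^{-m/12}$.

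We use at most six further events per candidate, each failing with probability at most $e^{-6L_0}$. Together they fail with probability at most $6(n+m)^4e^{-6L_0}\le\delta/2$.

\medskip\noindent\textbf{Step 1 (ID error).}
If the algorithm returns $0$, then $\ein=0$. Suppose $\eps_0\le1/8$. Lemma~\ref{lem:val} and the identity $12L_0/(\eps_0n)=\eps_0\alpha$ give
\begin{equation}\label{eq:valP}
|\widehat Pf-Pf|\le\eps_0(Pf+\alpha)
\end{equation}
for every candidate. This is a pair of affine inequalities in $f$, so it holds on all of $\mathcal C$. It has two consequences. Every $f$ feasible for \eqref{eq:lp} has $Pf\le\alpha$, which proves $\ein(\widehat f)\le\alpha$. Also, every $f\in\mathcal C$ with $Pf\le\alpha':=(1-4\eps_0)\alpha$ is feasible for \eqref{eq:lp}.

\medskip\noindent\textbf{Step 2 (Reductions).}
Fix $B\ge1$, and set
\[
\eps_n=\sqrt{\frac\Lambda{\alpha n}},\qquad \eps_m=\sqrt{\frac\Lambda{(\alpha+\pi)m}},\qquad\text{so that}\qquad \pi\rate(\Lambda)=\alpha\eps_n+(\alpha+\pi)\eps_m .
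\]
We may assume $\eps_n,\eps_m\le1/C$, since otherwise the right side of \eqref{eq:main} is at least $1$. Then $B\le n$ and $\min\{n,m\}\ge C^2L_0/2$, so a half runs out with probability at most $\delta/2$. Moreover, $\eps_0\le4\eps_n\le1/8$. Hence $\alpha'\ge\alpha/2$ and $\alpha-\alpha'\le16\alpha\eps_n$.

By compactness, some $A$ attains $\OPT((1-C\eps_n)\alpha,B)$. We work on the event that Lemma~\ref{lem:run} holds for this $A$ at every grid point.

\medskip\noindent\textbf{Step 3 (The hull contains a good filter).}
Let $V=\max\{\pi Qf:f\in\mathcal C,\ Pf\le\alpha'\}$. Linear programming duality gives $\mu\ge0$ such that
\begin{equation}\label{eq:dual}
V\ge\pi Qf-\mu Pf+\mu\alpha'\qquad\text{for all }f\in\mathcal C .
\end{equation}
Taking $f=0$ shows $\mu\le V/\alpha'\le2/\alpha$. Define
\[
\eta_*=\min\Big\{m\eps_m,\ \frac{n\eps_n}{1+\mu}\Big\},\qquad \xi_*=3\eps_m+8(1+\mu)\eps_n .
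\]
We have $m\eps_m=\Lambda/((\alpha+\pi)\eps_m)\ge1$ and $n\eps_n/(1+\mu)\ge\alpha n\eps_n/3=\Lambda/(3\eps_n)\ge1$. Thus $\eta_*\ge1$, and the grid spacing $1/(n+m)$ is at most $\eps_m\le\xi_*$. We can therefore choose a power of two $\eta$, and multiples $q,\lambda$ of the spacing, with
\[
\eta_*/2<\eta\le\eta_*,\qquad |q-\pi|\le\eps_m,\qquad \mu+\xi_*\le\lambda\le\mu+2\xi_* .
\]
Since $2\xi_*\le1+\mu$, we have $1+\lambda\le2(1+\mu)$. It follows that $\eta\le m/2$ and $\eta(1+\lambda)\le2n\eps_n\le n/2$, so this point is in the grid. The number $\xi$ in Lemma~\ref{lem:run} is at most $\xi_*$. Hence $\lambda-\xi\ge\mu$ and $\lambda+\xi\le\mu+3\xi_*$.

Apply \eqref{eq:dual} to the output of this run, and then apply Lemma~\ref{lem:run}:
\[
V\ge\pi Qf_A+\mu(\alpha'-P\tau_A)-3\xi_*\alpha-3\pi\eps_m-120\Lambda/\eta_* .
\]
Using $\Lambda/\eta_*\le(\alpha+\pi)\eps_m+(1+\mu)\alpha\eps_n$, we obtain
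\[
V\ge\pi Qf_A+\mu\big(\alpha'-P\tau_A-144\alpha\eps_n\big)-144\alpha\eps_n-129(\alpha+\pi)\eps_m .
\]
The coefficient of $\mu$ is nonnegative, because $\alpha'-P\tau_A\ge(C-16)\alpha\eps_n=144\alpha\eps_n$. Therefore
\begin{equation}\label{eq:V}
V\ge\pi Qf_A-144\alpha\eps_n-129(\alpha+\pi)\eps_m .
\end{equation}

\noindent\textbf{Step 4 (Selection).}
Apply Lemma~\ref{lem:val} to the wild validation half with parameter $\eps_m$, and extend it to $\mathcal C$ as in Step 1. Every $f\in\mathcal C$ with $Pf\le\alpha$ has $Wf\le\alpha+\pi$, so
\[
|\widehat Wf-Wf|\le\eps_mWf+\frac{12L_0}{\eps_mm}\le13(\alpha+\pi)\eps_m .
\]
Let $f^\circ$ attain $V$. Mixing it with the constant $1$ cannot decrease $Qf^\circ$, so we may assume $Pf^\circ=\alpha'$. By Step 1, $f^\circ$ is feasible for \eqref{eq:lp}. Thus $W\widehat f\ge Wf^\circ-26(\alpha+\pi)\eps_m$, and
\[
\pi Q\widehat f=W\widehat f-(1-\pi)P\widehat f\ge V-(\alpha-\alpha')-26(\alpha+\pi)\eps_m .
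\]
With \eqref{eq:V}, this gives $\pi Q\widehat f\ge\pi Qf_A-160\alpha\eps_n-155(\alpha+\pi)\eps_m$. Since $1-f_A=(1-\tau_A)_+$, we have proved \eqref{eq:main} for the fixed $B$.

\medskip\noindent\textbf{Step 5 (All $B$ at once).}
The right side of \eqref{eq:main} is deterministic. Choose a sequence of values of $B$ along which it decreases to its infimum. The events that $\ein(\widehat f)\le\alpha$ and \eqref{eq:main} holds are then nested, and each has probability at least $1-\delta$. So does their intersection.

Finally, $f_{(1-x)A}\ge(1-x)f_A$ for $x\in[0,1]$. Hence $\OPT((1-x)\alpha,B)\le\OPT(\alpha,B)+x$, and this also holds trivially for $x>1$. Taking $x=C\eps_n$ gives \eqref{eq:main2}. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Take inputs $\{0,1\}$, two classes, and $w\in[-1/8,1/8]$. For $\kappa>0$, define
\[
h_w(0)=(1,0),\qquad h_w(1)=(3/4+w,\ 1/4-w),\qquad \ell(h,y)=\tfrac\kappa2\|h-e_y\|^2 .
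\]
The ID data always have input $0$ and label $1$. The law $Q$ puts mass $1-p$ on input $0$ and mass $p$ on input $1$.

The loss is nonnegative and $2\kappa$-smooth in $w$, and the predicted label minimizes it. Also $R(w)=0$ for all $w$. We have $z(0)=0$ and $|z(1)|=2\kappa(1/4-w)\ge\kappa/4$. Thus $\bar G=|z(1)|$ and $|Wz-Pz|=\pi p\bar G$. In particular, $(\gamma,\zeta)$-discrepancy holds for every $\gamma>0$ with $\zeta=\pi p\kappa/5$. With $\eta'=1/2$ and $\kappa$ large, $\Delta=0.245\zeta^2>\pi$, so $\delta_{\rm SAL}(T)=0$.

Any filter has $\ein=f(0)$ and $\eout\ge(1-p)(1-f(0))$. SAL treats all copies of input $0$ alike. So either $\mathrm{ERR}_{\rm in}=1$, or $\mathrm{ERR}_{\rm out}$ is at least the fraction of outliers equal to $0$. That fraction tends to $1-p$ almost surely. \qed

\subsection{Proofs of Corollaries~\ref{cor:disc} and~\ref{cor:poly}}

\noindent\textbf{Corollary~\ref{cor:disc}.}
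Use the score $\tau_A=s_{v,Pz}/T$ and $B=4G^2/T\ge1$. By the arithmetic--geometric mean inequality,
\[
\alpha-C\sqrt{\alpha\Lambda/n}\ \ge\ \alpha/2-C^2\Lambda/(2n)\ \ge\ \sigma^2/T=P\tau_A ,
\]
so $A$ is admissible in \eqref{eq:main}. Put $y=\langle z-Pz,v\rangle/\bar G\le1$, $t=T/\bar G^2\le1$ and $\kappa=1/(1-t/2)\le2$. The quadratic $y^2/t-\kappa y+\kappa-1$ has discriminant $\kappa^2-2\kappa\le0$. Therefore
\[
(1-\tau_A)_+=(1-y^2/t)_+\le\kappa(1-y).
\]
Take expectations under $Q$, and use $Qy=\|Wz-Pz\|/(\pi\bar G)\ge\zeta/(\pi\bar G)$. \qed

\medskip\noindent\textbf{Corollary~\ref{cor:poly}.}
We have $\|\psi_k\|\le1$, and inner products of $\psi_k$ are polynomials in those of $\psi$. By \eqref{eq:embed}, $y=s_{v,z_0}/(4G^2)$ equals $\langle a,\psi\rangle^2$ for some $\|a\|\le1$. Put $t=T/(4G^2)$ and
\[
p(y)=\sum_{j\ge(1-\nu/2)kt}\binom kj y^j(1-y)^{k-j}=\sum_{j=0}^kp_jy^j .
\]
This binomial tail is nondecreasing on $[0,1]$ and takes values in $[0,1]$. Chernoff bounds show that both $p((1-\nu)t)$ and $1-p(t)$ are at most $e^{-\nu^2kt/8}\le\eps$.

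Expanding the sum gives $\sum_j|p_j|\le\sum_j\binom kj2^{k-j}=3^k$. Hence $p(y)=\langle a',\psi_k\rangle$, where $a'=\sqrt{k+1}\,(p_ja^{\otimes2j})_{j=0}^k$ satisfies $\|a'\|^2\le(k+1)9^k$. The score $\tau=p(y)^2$ obeys
\[
P\tau\le P\big(s_{v,z_0}>(1-\nu)T\big)+\eps,\qquad Q(1-\tau)_+\le Q(s_{v,z_0}\le T)+2\eps .
\]
Now apply \eqref{eq:main} with $B=(k+1)9^k$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\noindent\textbf{Part 1, Step 1 (The family).}
Let $b=\lfloor B/2\rfloor\ge B/4$. The inputs are a point $0$ and the cells $(j,\iota)$, for $j\in\{1,\dots,b\}$ and $\iota\in\{\pm1\}$. Set $G=1$ and $z(0)=0$, and let the vectors $z(j,\iota)$ be orthonormal. Any bounded map $z$ is a gradient map: use cross-entropy with logits $(1-(1+e)\langle w,z(x)\rangle,\,0)$ at $w=0$. All ID labels equal $1$.

For $t_1,t_2\in[0,1/2]$ and $\omega\in\{\pm1\}^b$, define
\[
P_\omega(j,\iota)=\frac{\alpha(1-\iota\omega_jt_1)}{b(1-t_1)},\qquad Q_\omega(j,\iota)=\frac{1+\iota\omega_jt_2}{2b}.
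\]
The cells have total $P_\omega$-mass $2\alpha/(1-t_1)\le1$, and the remaining mass is at $0$. Call the cells $(j,\omega_j)$ \emph{good}. In \eqref{eq:embed}, take $z_0=0$, $v=b^{-1/2}\sum_jz(j,\omega_j)$ and $T=1/b$. The resulting score is the indicator of the good cells. Its matrix has trace $2b\le B$, and its ID mean is $\alpha$. Hence $\OPT(\alpha,B)\le(1-t_2)/2$.

\medskip\noindent\textbf{Step 2 (Reduction to estimating $\omega$).}
For a filter $f$, let $F_1$ and $F_0$ be its averages over the good cells and over the other cells. Put $Y=(1-F_1+F_0)/2\in[0,1]$. If $\ein(f)\le\alpha$, then $F_1+(1+2t_1)F_0\le1$. Since $t_1\le1/2$, this gives $F_0\le(1-t_1)(1-F_1)$, and so $Y\le1-F_1$. Consequently,
\begin{equation}\label{eq:excess}
\eout(f)-\OPT(\alpha,B)\ge\tfrac12\big[(1+t_2)(1-F_1)-(1-t_2)F_0\big]\ge\tfrac12(t_1+t_2)\,Y .
\end{equation}

Suppose that flipping any one coordinate of $\omega$ changes the law of the data by at most $1/8$ in Kullback--Leibler (KL) divergence. By Pinsker's inequality, the total variation distance is then at most $1/4$. Draw $\omega$ uniformly, and let $f$ be the learner's output. Since $f(j,1)-f(j,-1)\in[-1,1]$, we get
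\[
\E\big[\omega_j\big(f(j,1)-f(j,-1)\big)\big]\le1/4\qquad\text{for each }j .
\]
Averaging over $j$ gives $\E[F_1-F_0]\le1/4$, that is, $\E Y\ge3/8$. Thus $\Pr(Y\ge1/8)\ge2/7$ for some $\omega$. On this event, \eqref{eq:excess} shows that $\ein>\alpha$ or the excess error is at least $(t_1+t_2)/16$.

\medskip\noindent\textbf{Step 3 (Two choices of parameters).}
Flipping $\omega_j$ swaps two masses of the form $M(1+x)$ and $M(1-x)$. For $0\le x\le1/2$, the KL divergence per sample is $2Mx\log\frac{1+x}{1-x}\le8Mx^2$.

First take $t_1=0$ and $t_2=\frac18\min\{1,\pi^{-1}\sqrt{b(\alpha+\pi)/m}\}$. Then $P_\omega$ does not depend on $\omega$. For the wild law,
\[
M=\frac{(1-\pi)\alpha+\pi/2}{b}\ge\frac{\alpha+\pi}{4b},\qquad Mx=\frac{\pi t_2}{2b},\qquad x\le t_2 .
\]
The total divergence is at most $8m\pi^2t_2^2/(b(\alpha+\pi))\le1/8$. This gives the term in $m$.

Next take
\[
t_1=\frac1{12}\min\Big\{\sqrt{\frac b{\alpha n}},\ \frac\pi{\alpha+\pi}\Big\},\qquad t_2=\frac{2(1-\pi)\alpha t_1}{\pi(1-t_1)}\le\frac13 .
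\]
Now the wild law does not depend on $\omega$. For the ID law, $M\le2\alpha/b$ and $x=t_1$, so the total divergence is at most $16n\alpha t_1^2/b\le1/8$. Moreover,
\[
t_1+t_2\ge t_1\Big(1-2\alpha+\frac{2\alpha}\pi\Big)\ge\frac1{24}\min\Big\{1,\Big(1+\frac\alpha\pi\Big)\sqrt{\frac b{\alpha n}}\Big\}.
\]
This gives the term in $n$. The choice with the larger $t_1+t_2$ proves Part 1.

\medskip\noindent\textbf{Part 2.}
Regard $\psi$ as a function of $z\in\mathbb R^d$, and let $S=P\psi\psi^\top\succ0$. A nonnegative measure $P'$ is a probability law with the mean and covariance of $P$ exactly when $P'\psi\psi^\top=S$. For such $P'$ we have $P'f_A\le\tr(AS)=P\tau_A$. This proves the inequality ``$\le$''.

For the converse, the set $K=\{A\succeq0:\tr(AS)\le\alpha\}$ is compact and convex. We have $Q(1-\tau_A)_+=\max_uQ[u(1-\tau_A)]$, where $u$ ranges over the convex set of $[0,1]$-valued functions in $L^2(Q)$. The objective is continuous and affine in each argument. Sion's minimax theorem therefore lets us exchange $\min_{A\in K}$ and $\sup_u$:
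\[
\OPT(\alpha,\infty)=\sup_u\{Qu-\alpha\lambda_u\},\qquad \lambda_u=\lambda_{\max}\big(S^{-1/2}Q[u\psi\psi^\top]S^{-1/2}\big).
\]
Fix $u$ and $\lambda>\lambda_u$. The matrix $S-Q[u\psi\psi^\top]/\lambda$ is positive definite, so it equals $\int\psi\psi^\top d\Gamma$ for a positive multiple $\Gamma$ of some Gaussian law. The measure $P'=uQ/\lambda+\Gamma$ then satisfies $P'\psi\psi^\top=S$. If $P'f\le\alpha$, then
\[
Q(1-f)\ge Qu-Q[uf]\ge Qu-\lambda P'f\ge Qu-\lambda\alpha .
\]
Let $\lambda\downarrow\lambda_u$ and take the supremum over $u$. \qed

\subsection{Proof of Theorem~\ref{thm:learn}}

\noindent\textbf{Step 1 (Bias).}
Let $J$ be \eqref{eq:J} with $P,W$ in place of $\widetilde P,\widetilde W$. We have $W-P=\pi(Q-P)$ and $(Q-P)f=1-\ein-\eout$. Substituting these gives
\[
\mathcal R(\theta)-\frac{J(\theta)}{\pi(1-\ein)}=Q[(1-f)\ell^-_\theta]+\frac{\eout}{1-\ein}\,P[\ell^+_\theta+f\ell^-_\theta].
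\]
Since $\ein\le1/4$, the right side lies in $[0,\frac83L\eout]$. As $\widehat\theta$ minimizes $\widetilde J$, it follows that
\[
\mathcal R(\widehat\theta)\le\min_\theta\mathcal R(\theta)+\frac83L\eout+\frac8{3\pi}\sup_\theta|\widetilde J(\theta)-J(\theta)| .
\]

\noindent\textbf{Step 2 (Deviation).}
We may assume $\rate(\Lambda')\le1$, because $\mathcal R\le2L$. Then $(\alpha+\pi)m\ge\Lambda'$. Take a net of $\Theta$ of radius $L/(L_1(n+m))$ with at most $(1+2rL_1(n+m)/L)^{d'}$ points.

The functions $f$ and $f\ell^-_\theta/L$ take values in $[0,1]$. Their means, and hence their variances, are at most $\alpha$ under $P$ and at most $\alpha+\pi$ under $W$. Apply Bernstein's inequality and a union bound over the net. With probability at least $1-\delta$, their empirical means deviate by $O(\sqrt{\alpha\Lambda'/n})$ and $O(\sqrt{(\alpha+\pi)\Lambda'/m})$ respectively, and the ID mean of $\ell^+_\theta/L$ deviates by $O(\sqrt{\Lambda'/n})$. Passing from the net to $\Theta$ adds $O(1/(n+m))$, which is dominated by these terms.

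Each of the two products in $J/L$ has one factor of the form $(W-P)[\cdot]$. This factor is at most $\pi$ in absolute value and is estimated within $O(\pi\rate(\Lambda'))$. The other factor and its estimate lie in $[0,2]$ and differ by $O(\sqrt{\Lambda'/n})$. Hence
\[
\sup_\theta|\widetilde J(\theta)-J(\theta)|=O\Big(\pi L\big(\rate(\Lambda')+\sqrt{\Lambda'/n}\big)\Big),
\]
and Step 1 completes the proof. \qed

\section{Necessary Lemmas}\label{app:lemmas}

Let $\E_t$ denote expectation conditional on the rounds before $t$. We use the following consequence of Markov's inequality. If $X_t$ is determined by the rounds up to $t$, $Y_t$ is determined by the rounds before $t$, and $\E_te^{X_t}\le e^{Y_t}$, then
\begin{equation}\label{eq:mart}
\Pr\Big(\sum_tX_t>\sum_tY_t+6L_0\Big)\le e^{-6L_0}.
\end{equation}

\begin{lemma}[Validation]\label{lem:val}
Let $f$ be a fixed filter, let $\widehat D$ be the empirical law of $k$ i.i.d.\ samples from $D$, and let $\eps\in(0,1]$. With probability at least $1-2e^{-6L_0}$,
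\[
|\widehat Df-Df|\le\eps\,Df+6L_0/(\eps k).
\]
\end{lemma}
\begin{proof}
Since $e^x\le1+x+x^2$ for $|x|\le1$, and $f^2\le f$, we have $De^{\pm\eps f}\le\exp((\pm\eps+\eps^2)Df)$. Apply \eqref{eq:mart} with each sign.
\end{proof}

\begin{lemma}[Dimension-free regret]\label{lem:regret}
Every run satisfies, for all $B\ge1$ and all $A\succeq0$ with $\tr A\le B$,
\[
\sum_{t=1}^Nc_tf_{A_t}(x_t)\ge\sum_{t=1}^N\log(1+c_t)\,\tau_A(x_t)-B\log(BN)-1 .
\]
\end{lemma}
\begin{proof}
For $\|\psi\|\le1$ and $c>-1$, Bernoulli's inequality gives $(1+c)^{\|\psi\|^2}\le1+c\|\psi\|^2$. Therefore $\exp(\log(1+c)\psi\psi^\top)\preceq I+c\psi\psi^\top$. The Golden--Thompson inequality states that $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for symmetric $X,Y$. It now gives
\[
\tr A_{t+1}-\tr A_t\le c_t\tau_{A_t}(x_t)\le c_tf_{A_t}(x_t).
\]
The last inequality holds because $\tau_{A_t}\ge f_{A_t}$, with equality at $x_t$ whenever $c_t>0$.

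Let $H=H_{N+1}$ and $h=\max\{0,\lambda_{\max}(H)\}$. The matrix $H$ has at most $N$ nonzero eigenvalues, so $\tr(e^H-I)\ge e^h-1-N$. Sum over $t$ and use the tangent to $e^h/N$ at $h=\log(BN)$:
\[
\sum_tc_tf_{A_t}(x_t)\ge\frac{\tr(e^H-I)}N\ge\frac{e^h}N-2\ge Bh-B\log(BN)+B-2 .
\]
Finally, $Bh\ge\tr(AH)=\sum_t\log(1+c_t)\tau_A(x_t)$ and $B\ge1$.
\end{proof}

\begin{lemma}[One run]\label{lem:run}
Fix a grid point $(\eta,q,\lambda)$ and a matrix $A\succeq0$ with $\tr A\le B$, where $1\le B\le n+m$. Set $\Lambda=BL_0$ and
\[
\xi=|q-\pi|+\frac{2\eta}m+\frac{2\eta(1+\lambda)^2}n .
\]
With probability at least $1-2e^{-6L_0}$ over the i.i.d.\ stream, the output $\bar f$ of the run satisfies
\[
\pi Q\bar f-(\lambda-\xi)P\bar f\ \ge\ \pi Qf_A-(\lambda+\xi)P\tau_A-\frac{3\pi\eta}m-\frac{60\Lambda}\eta .
\]
\end{lemma}
\begin{proof}
Write $f_t=f_{A_t}$ and $\rho=\eta/m\le1/2$.

\medskip\noindent\textbf{Step 1 (Passing to expectations).}
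We apply \eqref{eq:mart} twice. For $X_t=c_tf_t(x_t)$, the bound $e^x\le1+x+x^2$ allows the choice $Y_t=\E_t[(c_t+c_t^2)f_t(x_t)]$.

Next, for $y\in[0,1]$ and $|c|\le1/2$, convexity in $y$ gives
\[
(1+c)^{-y}\le1+y\Big(\frac1{1+c}-1\Big)\le1-y(c-2c^2).
\]
Since $\tau_A/B\in[0,1]$, the variable $X_t=-\log(1+c_t)\tau_A(x_t)/B$ allows the choice $Y_t=-\E_t[(c_t-2c_t^2)\tau_A(x_t)]/B$.

We combine both bounds with Lemma~\ref{lem:regret}. As $B\log(BN)+1+6L_0+6BL_0\le15\Lambda$, we obtain, with the stated probability,
\begin{equation}\label{eq:exp}
\sum_t\E_t\big[(c_t+c_t^2)f_t(x_t)\big]\ge\sum_t\E_t\big[(c_t-2c_t^2)\tau_A(x_t)\big]-15\Lambda .
\end{equation}

\noindent\textbf{Step 2 (Canceling the inliers).}
Let $g\ge0$ be bounded and determined by the rounds before $t$. Since $4N=n+m$, the definition \eqref{eq:update} gives
\begin{align*}
\frac{4N}\eta\,\E_t[c_tg(x_t)]&=\pi Q[u_tg]+(q-\pi)P[u_tg]-\lambda Pg,\\
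\frac{4N}\eta\,\E_t[c_t^2g(x_t)]&\le\rho\pi Q[u_tg]+\Big(\rho+\frac{\eta(1+\lambda)^2}n\Big)Pg .
\end{align*}
Take $g=f_t$ and then $g=\tau_A$. Using $f_t,f_A\le1$, $\tau_A\ge f_A$ and $1-2\rho\ge0$, we get
\begin{align*}
\frac{4N}\eta\,\E_t\big[(c_t+c_t^2)f_t(x_t)\big]&\le\pi Q[u_tf_t]+\rho\pi-(\lambda-\xi)Pf_t,\\
\frac{4N}\eta\,\E_t\big[(c_t-2c_t^2)\tau_A(x_t)\big]&\ge(1-2\rho)\pi Q[u_t\tau_A]-(\lambda+\xi)P\tau_A\\
&\ge\pi Q[u_tf_A]-2\rho\pi-(\lambda+\xi)P\tau_A .
\end{align*}

\noindent\textbf{Step 3 (Conclusion).}
Wherever $u_t=0$, we have $f_t=1\ge f_A$. Hence $Q[u_t(f_A-f_t)]\ge Qf_A-Qf_t$. Multiply \eqref{eq:exp} by $4/\eta$, and substitute this inequality and the two bounds of Step 2. This gives the claim.
\end{proof}

\end{document}
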